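# Approximation Schemes for Defender Planning Against Attackers with Long, Piecewise Monotone Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LEAD model of Fang, Stone and Tambe, attackers react to a weighted average of the defender's last $\Gamma+1$ strategies. Previous planners that are guaranteed to be near-optimal take time exponential in $\Gamma$. We remove this dependence when the weights consist of a bounded number of monotone pieces and the attackers follow the SUQR model with bounded sensitivity to coverage. Under these assumptions we prove: (i) a number of strategies that is independent of the memory length, the horizon and the size of the game suffices for any fixed additive error; (ii) such a plan can be found in polynomial time for listed patrols, and also for unconstrained patrols if the number of attacker types or the size of their parameters and payoffs is bounded; and (iii) in the last of these settings, if coverage never attracts attackers, the defender can achieve the same guarantee from attack data alone once the horizon exceeds a constant multiple of $\Gamma+1$. For piecewise constant weights, with the numbers of steps and defender strategies fixed, we obtain a $(1-\epsilon)$-approximation against arbitrary response rules. This answers a question of Ahmadi, Blum, Chakarov and Dutz. We also show that (i) is false for unrestricted weights.

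**Keywords:** Green Security Games, Bounded Memory, Repeated Game, Approximation Scheme

## 1 Introduction

Poachers and illegal fishers attack often, and they judge the patrols by what they have seen in the past. Fang, Stone and Tambe [5] captured this with the LEAD model, which developed into green security games [6]. The attackers follow the subjective utility quantal response (SUQR) model [14]. They respond to a weighted average of the defender's strategies in the current round and the $\Gamma$ rounds before it. We call the vector of weights the *kernel*. A defender who varies her strategy can do better than one who repeats a Stackelberg strategy, and the basic problem is to find her best sequence of strategies.

Three obstacles have remained. First, the guarantee in [5,6] needs a cycle of about $\Gamma/\epsilon$ strategies for accuracy $\epsilon$, so plans grow with the memory. Second, this cycle is sought by local search in a non-convex program. The best algorithmic guarantees we know for long memory are those of Ahmadi et al. [1], for uniform weights and a fixed number of defender actions. They obtain a factor $1/2$ in time polynomial in $\Gamma$, need exponential time to approach the optimum, and ask whether $1/2$ can be improved. Third, the kernel and its length must be known. Learning them is left open in [5].

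This paper addresses all three obstacles for kernels with a bounded number of monotone pieces. The class contains sliding windows, every decreasing forgetting curve, and delayed versions of both. Our main result (Theorem 1) compresses the memory. If sensitivity to coverage is bounded, the rounds can be given a bounded number of labels so that one strategy per label is nearly optimal. The same labelling works for all payoffs, patrol constraints and attacker populations.

Second, we turn this into algorithms. Theorem 2 gives additive approximation schemes that are polynomial in both the number of targets and the memory length. It covers listed patrols, and also unconstrained patrols when the attackers have boundedly many types or bounded parameters and payoffs. Theorem 4 drops all assumptions on the response rule, in exchange for a kernel with boundedly many steps and a fixed number of strategies. It improves the factor $1/2$ of [1] to $1-\epsilon$.

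Third, we treat unknown attackers with bounded parameters and payoffs who are never attracted by coverage. Theorem 3 shows that $O(\Gamma+1)$ rounds with unconstrained patrols suffice to match a fully informed planner up to a fixed additive error. Finally, Theorem 5 gives lower bounds for irregular kernels and for unbounded sensitivity.

## 2 Motivating Example

A long memory can act on several time scales at once, and a planner has to keep all of them.

*Example 1.* One ranger guards two identical areas. The poachers put weight $1/2$ on yesterday's patrol and spread the other $1/2$ evenly over the last 360 days. The cyclic guarantee of [5] cannot reach 90% with a period below 3600, and exact dynamic programming has $2^{360}$ states.

Truncating the memory would discard half of the belief. Using one strategy per month would rule out daily alternation, which steers the poachers toward the area about to be patrolled. Now label each day by its month and its parity, and use one strategy per label. Such a plan can exploit both time scales, and its beliefs are approximately determined by the labels. The number of labels would stay the same if a month had thirty thousand rounds.

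We show that a labelling of this kind is always nearly optimal. This holds even for kernels such as $\alpha_\tau\propto1/(\tau+1)$, whose time scales are not separated.

## 3 Problem Setting and the Game Model

We use the model of [5], with rounds numbered from zero and normalized defender payoffs.

**Definition 1.** *A LEAD game has rounds $t=0,\dots,T-1$, $N$ targets and $L$ attackers. (i) A plan $[c]$ selects a coverage vector $c^t\in C\subseteq[0,1]^N$ for each round. (ii) The kernel $\alpha$ is a probability vector on the lags $0,\dots,\Gamma$, where $\Gamma<T$. The belief in round $t$ is $\eta^t=\sum_\tau\alpha_\tau c^{t-\tau}$, where $c^t=b\in[0,1]^N$ for $t<0$. (iii) Attacker $l$ attacks target $i$ with probability*
$$q_i^l(\eta)\propto\exp(\omega_1^l\eta_i+\omega_2^lR_i^a+\omega_3^lP_i^a),$$
*where $R_i^a>P_i^a$ are the attacker payoffs. (iv) An attack on $i$ gives the defender $U_i^d(c)=c_iR_i^d+(1-c_i)P_i^d$, where $0\le P_i^d<R_i^d\le1$.*

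Write
$$f_l(c,\eta)=\sum_iq_i^l(\eta)U_i^d(c),\qquad f=\frac1L\sum_lf_l,\qquad U([c])=\frac1T\sum_tf(c^t,\eta^t).$$
Let $U^{opt}=\sup U$. A plan is *$\epsilon$-optimal* if its utility is at least $U^{opt}-\epsilon$, where $0<\epsilon<1$ throughout. With $1\le K\le N$ patrollers and no scheduling constraints, the strategy set is $C_K=\{c\in[0,1]^N:\sum_ic_i\le K\}$.

**Definition 2.** *A kernel has $k$ pieces if its lags can be split into at most $k$ intervals on each of which it is monotone. It has $r$ steps if they can be split into $r$ intervals on each of which it is constant.*

**Table 1.** Additional notation.

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $k$ | Number of monotone pieces | $r$ | Number of steps |
| $\lambda$ | Bound on all $\lvert\omega_1^l\rvert$ (sensitivity) | $\Lambda$ | $(1+\lambda)e^\lambda$ |
| $w_i^l$ | $q_i^l(0)$ | $M$ | Number of labels |

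We use the Euclidean seminorm $\|x\|^2=\frac1L\sum_{l,i}w_i^lx_i^2$. It satisfies $\|x\|\le\|x\|_\infty$.

**Lemma 1.** *For arguments in $[0,1]^N$, $\;|f(c,\eta)-f(c',\eta')|\le\Lambda(\|c-c'\|+\|\eta-\eta'\|)$.*

**Proof:** We have
$$\frac{\partial f_l}{\partial c_i}=q_i^l(R_i^d-P_i^d),\qquad\frac{\partial f_l}{\partial\eta_i}=\omega_1^lq_i^l(U_i^d-f_l).\tag{1}$$
Since $q_i^l\le e^\lambda w_i^l$, both are at most $\Lambda w_i^l$ in absolute value. Integrate along the segment, average over $l$, and apply Cauchy–Schwarz. □

## 4 Planning

The following theorem replaces the whole game by a program over a bounded number of strategies.

**Theorem 1.** *Given $\epsilon$, $\lambda$, $T$ and a kernel with $k$ pieces, there are $M\le\exp(\mathrm{poly}(k\Lambda/\epsilon))$, a labelling $\pi:\{0,\dots,T-1\}\to\{1,\dots,M\}$, a probability vector $p$ and a stochastic matrix $Q$ with the following property. In any LEAD game with this kernel and horizon and with sensitivity at most $\lambda$, put $a^0=b$ and*
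$$F(a)=\sum_{\mu=1}^Mp_\mu\,f\Big(a^\mu,\sum_{\nu=0}^MQ_{\mu\nu}a^\nu\Big),\qquad a=(a^1,\dots,a^M)\in C^M.\tag{2}$$
*Then:*

*(a) for every $a\in C^M$, the plan $c^t=a^{\pi(t)}$ has utility within $\epsilon$ of $F(a)$;*

*(b) some $a\in C^M$ has $F(a)\ge U^{opt}-\epsilon$.*

*Given access to the partial sums of $\alpha$, one can compute $p$, $Q$ and any value $\pi(t)$ in $\exp(\mathrm{poly}(k\Lambda/\epsilon))\cdot\mathrm{poly}(\log T)$ operations.*

The set $C$ need not be convex. The proof first flattens the kernel into boundedly many steps. It then writes time in a number system adapted to these steps. In this system, the lags at which the steps end affect only coordinates of bounded range. The remaining coordinates are then subsampled.

### 4.1 Flattening the kernel

Call a partition of the lags into intervals *$\delta$-fine* if each interval is a single lag or has $\alpha$-mass at most $\delta$. Extending intervals greedily gives such a partition in which any two consecutive intervals have total mass above $\delta$. It has at most $2/\delta+1$ intervals, whose endpoints can be found by binary search.

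**Lemma 2.** *Let $\alpha$ have $k$ pieces. Let $\beta$ be obtained by averaging $\alpha$ on each interval of a $\delta$-fine partition. Replacing $\alpha$ by $\beta$ changes the utility of any plan by at most $12\Lambda\sqrt{k\delta}$.*

**Proof:** We may assume $k\delta\le1$. Write $\hat\alpha(\theta)=\sum_\tau\alpha_\tau e^{\mathrm i\theta\tau}$. We first show that $|\hat\alpha-\hat\beta|\le12\sqrt{k\delta}$ everywhere. It suffices to take $0<\theta\le\pi$. Put $R=(k\delta)^{-1/2}$.

The two kernels have equal mass on each interval $J$. So $J$ contributes at most $\delta\min(2,\theta|J|)$ to $|\hat\alpha(\theta)-\hat\beta(\theta)|$. Fewer than $k$ intervals meet more than one piece, and together they contribute at most $2k\delta$.

Now take a piece of mass $w$. Number its lags $1,2,\dots$ in the direction in which $\alpha$ does not increase, so that the $n$th weight is at most $w/n$. The intervals inside the piece are of three kinds.

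- Those whose numbers are all at most $R/\theta$ contribute at most $\delta R$ in total.
- At most one has numbers on both sides of $R/\theta$. It contributes at most $2\delta$.
- The rest form one range, on which both kernels are non-increasing and at most $w\theta/R$. Sums of $e^{\mathrm i\theta\tau}$ over intervals have modulus at most $\pi/\theta$. By Abel summation, this range contributes at most $2\pi w/R$.

The total is at most $4k\delta+k\delta R+2\pi/R\le12\sqrt{k\delta}$.

The difference between the two belief sequences is the convolution of $\alpha-\beta$ with $c^t-b$, extended by zero outside the horizon. By Plancherel's identity in each coordinate, its root mean square seminorm over the $T$ rounds is at most $12\sqrt{k\delta}$. Lemma 1 completes the proof. □

### 4.2 A calendar adapted to the steps

Let the steps be $[d_{j-1},d_j)$, where $0=d_0<\dots<d_r=\Gamma+1\le T$. The next lemma adapts the decomposition of Frank and Tardos [7].

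**Lemma 3.** *For every integer $m\ge3$ there are $h\le r+2$, positive integers $g_1,\dots,g_h$ with $g_h=1$, positive integers $A_\ell\le m^{O(r)}$, and integers $z_{j\ell}\in[-A_\ell,A_\ell]$ such that $d_j=\sum_\ell z_{j\ell}g_\ell$ and:*

*(i) $m^2A_\ell g_\ell\le g_{\ell-1}$ for $\ell\ge2$;*

*(ii) $m$ divides $z_{j\ell}$ for $\ell<h$;*

*(iii) $T/g_1\le m^{O(r)}$, and either $g_1=1$ or $T/g_1\ge m$.*

*They can be computed in time $m^{O(r)}\mathrm{poly}(\log T)$.*

**Proof:** Take $z_{0\ell}=0$. Let $|\cdot|$ denote the maximum norm, and put
$$n=r+1,\qquad A=m(4m^3)^n,\qquad R=4m^2nA,\qquad v_1=(d_1,\dots,d_r,T).$$
Repeat the following while $|v_\ell|>AR$. By Dirichlet's approximation theorem, there are an integer $1\le q\le(4m^3)^n$ and an integer vector $y$ within $1/(4m^3)$ of $qv_\ell/|v_\ell|$. Find them by trying every $q$, and set
$$z_\ell=my,\quad A_\ell=mq,\quad\gamma_\ell=|v_\ell|/A_\ell,\quad g_\ell=\lfloor\gamma_\ell\rfloor,\quad v_{\ell+1}=v_\ell-\gamma_\ell z_\ell.$$
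Then $|z_\ell|=A_\ell\le A$, $\gamma_\ell>R$ and $|v_{\ell+1}|\le\gamma_\ell/(4m^2)$. Coordinates of $v_\ell$ equal to $0$ or $\pm|v_\ell|$ vanish in $v_{\ell+1}$. So the process stops at some $h\le n+1$ with $|v_h|\le AR$.

Put $g_h=1$ and define the integer vector
$$z_h=v_1-\sum_{\ell<h}g_\ell z_\ell=v_h+\sum_{\ell<h}(\gamma_\ell-g_\ell)z_\ell.$$
Let $A_h=\max(1,|z_h|)\le|v_h|+nA$, and let $z_{j\ell}$ be coordinate $j$ of $z_\ell$. Property (ii) holds by construction. For $\ell\ge2$,
$$A_\ell g_\ell\le|v_\ell|+nA\le\frac{\gamma_{\ell-1}}{2m^2}\le\frac{g_{\ell-1}}{m^2},$$
which is (i). If $h=1$, then $T\le AR$. Otherwise $T=A_1\gamma_1$ with $m\le A_1\le A$. This gives (iii). □

Expand each integer greedily as $t=\sum_\ell t_\ell g_\ell$, with $t_1=\lfloor t/g_1\rfloor$, $t_2=\lfloor(t-t_1g_1)/g_2\rfloor$, and so on. The order of the integers is the lexicographic order of these digits. Put $x_1=t_1$. For $\ell\ge2$, write
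$$t_\ell=u_\ell\,mA_\ell+x_\ell\quad(0\le x_\ell<mA_\ell),\qquad n_\ell=\Big\lfloor\frac{g_{\ell-1}}{mA_\ell g_\ell}\Big\rfloor\ge m.$$
The coordinates $(x,u)$ determine $t$.

**Definition 3.** *An $\ell$-cell is the interval of all integers with given digits $t_1,\dots,t_\ell$. It is regular if $u_{\ell'}<n_{\ell'}$ for $2\le\ell'\le\ell$. An integer is regular if its $h$-cell is. It is good if, in addition, $A_\ell\le x_\ell<(m-1)A_\ell$ for all $\ell\ge2$.*

By induction on $\ell$, a regular $(\ell-1)$-cell begins with $n_\ell mA_\ell$ regular $\ell$-cells of length exactly $g_\ell$. These fill at least a $1-1/m$ fraction of it. Two properties follow.

**(P1)** Regular integers correspond bijectively to tuples with $x_1\in\mathbb Z$ and with $0\le x_\ell<mA_\ell$ and $0\le u_\ell<n_\ell$ for $\ell\ge2$. They fill at least a $1-(h-1)/m$ fraction of each regular cell.

**(P2)** Good integers form a $g_1$-periodic set of density at least $1-3h/m$. If $t$ is good, then $t-d_j$ is regular, has the same $u$, and has coordinates $x_\ell-z_{j\ell}$.

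### 4.3 Compressing the plan

**Proof of Theorem 1:** Flatten $\alpha$ to $\beta$ with $\delta=\epsilon^2/(576k\Lambda^2)$. This leaves $r\le2/\delta+1$ steps and changes each utility by at most $\epsilon/2$. Let $U_\beta$ be the utility under $\beta$, and let $\bar\beta_j$ be the mass of step $j$. Apply Lemma 3 with $m=\lceil100(r+2)\Lambda^2/\epsilon^2\rceil$.

Put $n_1=\lfloor T/g_1\rfloor$, and let $G$ be the set of good integers with $0\le x_1<n_1$. All of them are rounds. By (iii) and (P2), $|G|\ge(1-4h/m)T$.

*Step 1: replacing windows by boxes.* Under $\beta$, the belief in round $t$ is the $\bar\beta$-weighted mean of the averages of $c$ over the windows $I_j(t)=(t-d_j,t-d_{j-1}]$.

Fix $t\in G$ and $j$. Let $\ell$ be the first level with $z_{j\ell}\ne z_{j-1,\ell}$. By (P2) and the lexicographic order, $z_{j\ell}>z_{j-1,\ell}$. Let $\tilde I_j(t)$ be the set of regular integers with
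$$\begin{aligned}&u_{\ell'}=u_{\ell'}(t)\quad(2\le\ell'\le\ell),\qquad x_{\ell'}=x_{\ell'}(t)-z_{j\ell'}\quad(\ell'<\ell),\\&x_\ell(t)-z_{j\ell}<x_\ell\le x_\ell(t)-z_{j-1,\ell},\end{aligned}\tag{3}$$
and with all later coordinates free. These are the regular integers in the interval $V$ formed by the $\ell$-cells after that of $t-d_j$, up to and including that of $t-d_{j-1}$. In particular, they have $x_1<n_1$.

If $\ell=h$, then $\tilde I_j(t)=I_j(t)$. Otherwise, by (ii), $V$ consists of at least $m$ regular cells. Each of $V\setminus I_j(t)$ and $I_j(t)\setminus V$ lies within one cell. So the uniform distributions on $I_j(t)$ and $V$ are within $1/m$ in total variation. By (P1), those on $I_j(t)$ and $\tilde I_j(t)$ are within $h/m$. Define
$$\tilde\eta^t=\sum_j\bar\beta_j\operatorname*{avg}_{s\in\tilde I_j(t)}c^s,\qquad\tilde U([c])=\operatorname*{avg}_{t\in G}f(c^t,\tilde\eta^t).$$
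Then every plan satisfies
$$|U_\beta-\tilde U|\le4h/m+\Lambda h/m\le\epsilon/20.\tag{4}$$

*Step 2: the labels.* Give a regular round with $0\le x_1<n_1$ the label
$$\pi(t)=(x_1,\dots,x_h,\;u_2\bmod m,\dots,u_h\bmod m).$$
Give every other round the label of round $0$, and give negative times the extra label $0$. There are $M=n_1\prod_{\ell\ge2}m^2A_\ell=m^{O(r^2)}$ labels of rounds.

By (3), the distribution of labels in $\tilde I_j(t)$ depends only on $j$ and $\pi(t)$. Let row $\pi(t)$ of $Q$ be the $\bar\beta$-mixture of these distributions. Let $p$ be the distribution of labels on $G$. Rows with $p_\mu=0$ are arbitrary. All these distributions are computed by counting residues in intervals, one coordinate at a time.

The plan $c^t=a^{\pi(t)}$ has $\tilde U=F(a)$. Together with (4) and Lemma 2, this proves (a).

*Step 3: subsampling.* Let $[c]$ be $\epsilon/4$-optimal. For each $\ell\ge2$ and each residue $e$ modulo $m$, draw $\xi_\ell(e)$ independently and uniformly from $\{0,\dots,n_\ell-1\}$. For regular $t$, let $\psi(t)$ be the regular integer with the same $x$ and with each $u_\ell$ replaced by $\xi_\ell(u_\ell\bmod m)$.

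For $0\le x_1<n_1$, the round $\psi(t)$ depends only on $\pi(t)$. So $a^{\pi(t)}=c^{\psi(t)}$ defines a random $a\in C^M$. For negative $t$, both $c^t$ and $c^{\psi(t)}$ equal $b$.

Fix $t\in G$, and take $j$ and $\ell$ as in Step 1. Condition on $\xi_2,\dots,\xi_\ell$, which determines the box $\tilde I_j(\psi(t))$. If $s$ is uniform in $\tilde I_j(t)$, then (3) shows that $\psi(s)$ is uniform in that box. Hence, with $Y_s=c^{\psi(s)}-\mathbb Ec^{\psi(s)}$,
$$\operatorname*{avg}_{s\in\tilde I_j(t)}c^{\psi(s)}-\operatorname*{avg}_{s\in\tilde I_j(\psi(t))}c^s=\operatorname*{avg}_{s\in\tilde I_j(t)}Y_s.$$
Each $Y_s$ has mean zero and $\|Y_s\|\le1$. The vectors $Y_s$ and $Y_{s'}$ are independent unless $u_{\ell'}(s)\equiv u_{\ell'}(s')\pmod m$ for some $\ell'>\ell$. Since $n_{\ell'}\ge m$, this happens for at most a $2h/m$ fraction of pairs. Therefore $\mathbb E\|\operatorname{avg}_sY_s\|^2\le2h/m$.

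Remove the conditioning, sum over $j$ with weights $\bar\beta_j$, and apply Lemma 1:
$$\mathbb EF(a)\ge\operatorname*{avg}_{t\in G}\mathbb Ef\big(c^{\psi(t)},\tilde\eta^{\psi(t)}\big)-\Lambda\sqrt{2h/m}\ge\tilde U([c])-\epsilon/5.$$
The last inequality holds because $\psi(t)$ is uniform on $G$ when $t$ is. Thus some $a$ has $F(a)\ge U^{opt}-\epsilon/4-\epsilon/2-\epsilon/20-\epsilon/5$, which is (b). □

### 4.4 Computing the plan

**Algorithm 1** Calendar

1. Flatten the kernel and compute the units $g_\ell$.
2. Compute $p$ and $Q$.
3. Find $a\in C^M$ that approximately maximizes (2).
4. In round $t$, play $a^{\pi(t)}$.

**Theorem 2.** *Fix $\epsilon$, $\lambda$ and $k$. An $\epsilon$-optimal plan, and the value $U^{opt}$ to within $\epsilon$, can be computed in polynomial time in each of these cases:*

*(a) $C$ is an explicit list of vectors, or the convex hull of such a list;*

*(b) $C=C_K$, and the attackers have a fixed number $S$ of distinct parameter vectors;*

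*(c) $C=C_K$, and all attacker parameters and attacker payoffs lie in a fixed interval $[-W,W]$.*

*In (b) and (c), the degree of the polynomial is an absolute constant. Given access to the partial sums of $\alpha$, the time to output $(\pi,a)$ is polylogarithmic in $T$ and $\Gamma$.*

**Proof of Theorem 2:** By Theorem 1, it suffices to maximize $F$ within $O(\epsilon)$ and then rescale $\epsilon$. Exponentials are evaluated to polynomially many bits, and we suppress this error. By Lemma 1, $F$ is $2\Lambda$-Lipschitz in $\max_\mu\|a^\mu-a'^\mu\|$.

(a) For a list, enumerate $C^M$. For a convex hull, write a point as the mean of a random list element. The average of $n$ independent copies has expected squared distance at most $1/n$ from that point. So it suffices to enumerate $M$-tuples of averages of $n=\lceil\Lambda^2/\epsilon^2\rceil$ list elements.

(b) Rounding all coverage down to multiples of $1/\lceil\Lambda/\epsilon\rceil$ preserves feasibility and loses at most $2\epsilon$. Each target then receives one of constantly many columns $y=(a_i^1,\dots,a_i^M)$. If type $s$ has frequency $\phi_s$, then $F=\sum_{s,\mu}\phi_sp_\mu V_{s\mu}/Z_{s\mu}$. Here target $i$ contributes
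$$w_i^s\exp\Big(\omega_1^s\sum_\nu Q_{\mu\nu}a_i^\nu\Big)$$
to $Z_{s\mu}$, and $U_i^d(a^\mu)$ times this amount to $V_{s\mu}$.

Since $e^{-\lambda}\le Z_{s\mu}\le e^\lambda$, constantly many guesses include numbers $\hat Z_{s\mu}\ge e^{-\lambda}$ with $Z_{s\mu}\le\hat Z_{s\mu}\le(1+\epsilon)Z_{s\mu}$ at the rounded optimum. Put $\zeta=\epsilon e^{-2\lambda}/((S+1)M)$. At most $S/\zeta$ targets have some $w_i^s>\zeta$, and we guess their columns too.

Assign columns to the other targets fractionally by a linear program. It maximizes $\sum\phi_sp_\mu V_{s\mu}/\hat Z_{s\mu}$ subject to the $M$ budget constraints and to $Z_{s\mu}\le\hat Z_{s\mu}$. For the correct guesses, its value is at least the rounded optimum minus $\epsilon$.

An optimal vertex splits at most $(S+1)M$ targets between columns. Give these targets the zero column. The budgets still hold, and each $V_{s\mu}$ and $Z_{s\mu}$ changes by at most $(S+1)Me^\lambda\zeta\le\epsilon\hat Z_{s\mu}$. Each resulting ratio is therefore at least $V_{s\mu}/\hat Z_{s\mu}-2\epsilon$. Return the best solution over all guesses.

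(c) Round the parameter vectors to a grid of mesh at most $\epsilon/(1+2W)$. Every attack probability changes by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$. Constantly many types remain, so (b) applies. □

In case (c), every target is attacked with probability $\Theta(1/N)$. The additive guarantee is then of interest when $K$ is a constant fraction of $N$. Cases (a) and (b) also allow attacks to concentrate on a few targets.

## 5 Learning and Planning

Now suppose that the defender knows $N\ge2$, $K$, $T$, the payoffs, and the bounds $k$ and $W$. She does not know $\alpha$, $\Gamma$, $b$ or the attackers' parameters. In each round she observes the target of one attack, made by an independently and uniformly drawn attacker.

**Theorem 3.** *Let $C=C_K$, and let the kernel have $k$ pieces. Suppose that all attacker parameters and attacker payoffs lie in $[-W,W]$, and that every $\omega_1^l\le0$. For fixed $\epsilon,k,W$, there are a constant $H$ and a polynomial-time policy whose expected utility is at least $U^{opt}-\epsilon$ whenever $T\ge H(\Gamma+1)$.*

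Lemma 2 shows that the defender need not estimate the individual weights. She only needs a fine partition of the lags. The attackers' reaction to a sudden change in coverage reveals one, and then constantly many candidate models remain.

**Proof of Theorem 3:** We obtain a loss of $O(\epsilon)$. "Constant" means dependent only on $\epsilon,k,W$, and we choose $H$ last.

Put $D=\lfloor T/H\rfloor>\Gamma$. Pad $\alpha$ with zeros to the lags $0,\dots,D-1$, so that it has $k+1$ pieces. Let $U_0$ denote utility with horizon $T_0=D\lceil1/\epsilon\rceil$ and initial belief zero. A plan of length $T_0$ earns within $\epsilon$ of its $U_0$ wherever it is played, since earlier play affects only its first $D$ rounds. In particular,
$$U^{opt}\le U_0^{opt}+\epsilon+T_0/T.\tag{5}$$

*Probing.* Fix a set $X$ of $\lfloor N/2\rfloor$ targets. A probe consists of $D$ rounds without coverage, followed by $D$ rounds with coverage $K/N$ on each target of $X$ and none elsewhere. In round $\tau=0,\dots,D-1$ of the second half, the attack falls outside $X$ with probability $y_\tau=\varphi(\alpha_0+\dots+\alpha_\tau)$. Here $\varphi(x)$ is that probability under the belief $(xK/N)\mathbf 1_X$.

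All attack probabilities lie in $[1/(\kappa N),\kappa/N]$, where $\kappa=e^{2W+4W^2}$. Put $\sigma=\frac K{NL}\sum_l|\omega_1^l|$. Writing $q^l(X)=\sum_{i\in X}q_i^l$, we have
$$\varphi'=\frac K{NL}\sum_l|\omega_1^l|\,q^l(X)(1-q^l(X))\ge\frac\sigma{9\kappa^2}.$$
Suppose first that $\kappa\sigma\le\epsilon$. Two beliefs in $C_K$ differ by at most $2K$ in $\ell_1$, so (1) shows that changing the kernel changes $U_0$ by at most $2\epsilon$. In this case any partition will serve below. Otherwise $\varphi'\ge\gamma:=\epsilon/(9\kappa^3)$, which we assume in the next step.

*Finding a partition.* Choose a constant $\delta$ with $12\Lambda\sqrt{(k+1)\delta}\le\epsilon$, taking $\lambda=W$, and put $\zeta=\gamma\delta/3$. Run $n$ probes, and let $Y_\tau$ be the empirical frequency corresponding to $y_\tau$. For each multiple $\theta\in[0,1]$ of $\zeta$, choose $e_\theta\in\{0,\dots,D\}$ to minimize $\sum_{\tau<e}(Y_\tau-\theta)$.

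For a large enough constant $n$, with probability at least $1-\epsilon$, all $\theta$ and $\tau$ satisfy
$$y_\tau\ge\theta+\zeta\Rightarrow\tau\ge e_\theta,\qquad y_\tau\le\theta-\zeta\Rightarrow\tau<e_\theta.\tag{6}$$
Indeed, let $e$ be the first index with $y_e\ge\theta+\zeta$. If $e_\theta=e+s$ with $s\ge1$, then $\sum_{e\le\tau<e+s}(Y_\tau-\theta)\le0$. Since $y$ is non-decreasing, Hoeffding's inequality bounds the probability of this by $\exp(-2ns\zeta^2)$. The sum over $s\ge1$ tends to zero as $n$ grows, independently of $D$. The second implication is symmetric, and there are constantly many values of $\theta$.

Cut the lags just before each $e_\theta$. By (6), $y$ varies by less than $3\zeta$ on each resulting interval. So the partial sums of $\alpha$ vary there by at most $\delta$. Splitting off the first lag of each interval gives a $\delta$-fine partition of constant size.

*Selecting a plan.* List all kernels that are constant on these intervals and whose interval masses lie on a sufficiently fine constant grid. Likewise, list all populations on the parameter grid of Theorem 2(c) whose frequencies lie on a sufficiently fine constant grid. By Lemmas 1 and 2, one listed pair gives every plan a value within $O(\epsilon)$ of its true $U_0$.

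Apply Theorem 2 to each pair. This yields constantly many plans of length $T_0$, one of which is $O(\epsilon)$-optimal for $U_0$. Play each plan a constant number of times, and average $U_i^d(c^t)$ over the observed targets $i$. By Hoeffding's inequality, with probability at least $1-\epsilon$ every average is within $2\epsilon$ of the corresponding $U_0$. Repeat the best-scoring plan until the game ends.

Probing, testing and the last incomplete repetition take $O(D)$ rounds, with a constant independent of $H$. For large $H$ this is at most $\epsilon T$, and (5) finishes the proof. □

## 6 Extension to Arbitrary Responses

Perfectly rational attackers can react to an arbitrarily small change in belief, so the approximation of beliefs in Section 4 does not apply to them. For step kernels, the calendar also allows beliefs to be tracked exactly.

**Theorem 4.** *Let the kernel have $r$ steps, let $C$ be finite, and let $f(c,\eta)\ge0$ be any function that can be evaluated in polynomial time. Let $\mathcal V$ be the set of sums of at most $T$ elements of $C$. A plan with utility at least $(1-\epsilon)U^{opt}$ can be found in time $|\mathcal V|^{(2r/\epsilon)^{O(r^2)}}$ times a polynomial in $T$ and the input size. For fixed $r$, $\epsilon$ and $|C|$, this is polynomial in $T$ and the input size.*

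The variables of the algorithm are prefix sums. We give up the rewards of a few rounds, as in Baker's shifting technique [3], and keep every constraint between consecutive prefix sums. Visiting the rounds in the order of $u$ leaves only boundedly many variables open at a time.

**Proof of Theorem 4:** Put $\Sigma_t=c^0+\dots+c^t$ for $t\ge0$, and $\Sigma_t=(t+1)b$ for $t<0$. Plans correspond to sequences $\Sigma_0,\dots,\Sigma_{T-1}\in\mathcal V$ with $\Sigma_t-\Sigma_{t-1}\in C$, and
$$\eta^t=\sum_j\alpha_{d_{j-1}}\big(\Sigma_{t-d_{j-1}}-\Sigma_{t-d_j}\big).$$
Apply Lemma 3 with $m=\lceil3(r+2)/\epsilon\rceil$. For $0\le\sigma<g_1$, let $U_\sigma\le U$ count only the rewards of rounds $t$ for which $t+\sigma$ is good. By (P2), the mean of $U_\sigma$ over $\sigma$ is at least $(1-\epsilon)U$. It therefore suffices to maximize each $U_\sigma$ exactly and return the best plan.

Fix $\sigma$. Group the rounds by $u(t+\sigma)$, and number the groups in lexicographic order. The vector $x(t+\sigma)$ takes at most $B=m^{O(r^2)}$ values, so each group has at most $B$ rounds. By (P2), a counted reward in round $t$ involves only $\Sigma_{t-1}$, constants, and variables in the group of $t$.

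The union of the first $i$ groups consists of at most $hB$ intervals. To see this, let group $i$ have vector $u^*$, and fix $\ell\ge2$ and $x_1,\dots,x_{\ell-1}$. The rounds whose $u$ agrees with $u^*$ before level $\ell$ and has $u_\ell<u_\ell^*$ form an interval, because they come from an initial segment of one $(\ell-1)$-cell. These intervals number at most $(h-1)B$, and their union is the first $i-1$ groups. Group $i$ adds at most $B$ points. Consequently, at most $2hB$ pairs of consecutive rounds have exactly one member in the first $i$ groups.

Put round $t$ in bag $X_i$ if $i$ lies between the smallest and the largest group number of the rounds $t-1,t,t+1$ that exist. The bags containing a round are consecutive. Every constraint and every counted reward has all its variables in one bag. If $t\in X_i$, then its triple meets group $i$ or contains one of the pairs just counted. Hence $|X_i|\le3B+4hB$.

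Now process the bags in order. For each assignment of values to the current bag, store the best reward of a consistent assignment to the earlier bags, charging each reward to one bag. This maximizes $U_\sigma$ with $|\mathcal V|^{O(hB)}$ evaluations per bag. Finally, $|\mathcal V|\le(T+1)^{|C|}$. □

Take $C$ to be the unit vectors, $b=0$, and $\alpha_1=\dots=\alpha_\Gamma=1/\Gamma$. Then $r=2$, and $\Gamma\eta^t$ is the count vector of the memory-limited learners of [1]. Theorem 4 thus answers the question in [1, Section 5.1]: for a fixed number of actions, every factor $1-\epsilon$ is achievable in polynomial time.

## 7 Lower Bounds

The restrictions on the kernel and on the sensitivity cannot simply be dropped.

**Theorem 5.** *The following hold with a single SUQR attacker.*

*(a) For unrestricted kernels given as lists of steps, with lags and $T$ written in binary, estimating $U^{opt}$ within $10^{-3}$ is NP-hard. This holds even for $N=2$, $C=C_1$ and $\lambda=1/4$.*

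*(b) There are constants $\epsilon_0,\lambda>0$ such that, for every $M$, some game with finite $C$ and sensitivity $\lambda$ has no $\epsilon_0$-optimal plan with at most $M$ distinct strategies.*

*(c) For a sliding window, a listed set $C$ and unbounded $\lambda$, it is NP-hard to distinguish $U^{opt}\ge1-3\epsilon$ from $U^{opt}\le2\epsilon$, for any fixed $\epsilon<1/5$. This holds even with $T$ in unary.*

Parts (a) and (b) encode a graph in the lags. Part (c) uses the attacker to check a set cover.

**Proof of Theorem 5:** Take a graph on vertices $0,\dots,n-1$, with edge weights summing to one and maximum cut $\mu\ge1/2$. Put $D=20000n$ and $T=D^n$. For each edge $uv$, divide its weight equally between the lags $D^u+D^v$ and $|D^u-D^v|$.

Then $\operatorname{Re}\hat\alpha(\theta)$ is the weighted mean of $\cos(\theta D^u)\cos(\theta D^v)$. This is multilinear in the cosines, so it is at least $1-2\mu$. By Plancherel's identity, every real sequence $z$ supported on the horizon with $|z_t|\le1$ satisfies
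$$-\frac1T\sum_tz_t(\alpha*z)_t\le2\mu-1.\tag{7}$$
Let $X_t$ be the set of positions at which $t$ has an odd digit in base $D$. All but a $10^{-4}$ fraction of rounds have no digit equal to $0$ or $D-1$. For these rounds, both lags $\tau$ of an edge $uv$ satisfy
$$X_{t-\tau}=X_t\,\triangle\,\{u,v\}.\tag{8}$$
In (a) and (b), all targets are identical, with $R^d=1$, $P^d=0$ and $b_i=1/2$.

(a) Take $\omega_1=-1/4$, $z_t=c_1^t-c_2^t$ and $y=\alpha*z$. The reward in round $t$ is
$$\tfrac12(c_1^t+c_2^t)-\tfrac12z_t\tanh(y_t/8),$$
which is within $1/3072$ of $\frac12(c_1^t+c_2^t)-z_ty_t/16$. Inequality (7) bounds the utility from above. For a lower bound, let $Y$ be one side of a maximum cut and play $z_t=(-1)^{|X_t\cap Y|}$. Wherever (8) holds, $y_t=(1-2\mu)z_t$. Hence
$$\big|U^{opt}-\tfrac7{16}-\tfrac\mu8\big|\le0.0005.$$
An estimate of $U^{opt}$ within $0.001$ gives $\mu$ within $0.012$, and so within a factor $0.952$. Approximating the maximum cut value within any constant factor above $16/17$ is NP-hard [9].

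(b) There are 6-regular graphs of arbitrarily large girth with least eigenvalue at least $-2\sqrt5$ [12]. Use one with girth above $M$ and equal edge weights. It has $\mu\le1/2+\sqrt5/6<0.9$.

Mark each edge independently with probability $0.01$, and keep the marked edges that touch no other marked edge. Each edge is kept with probability $\rho=0.01\cdot0.99^{10}$. Give the vertices uniform random signs, subject to opposite signs on each kept edge. Let $\chi_X$ be the product of the signs in $X$.

Then $\mathbb E\chi_X=0$ when $|X|$ is odd. Otherwise it equals $(-1)^{|X|/2}$ times the probability that $X$ is a union of kept edges. That probability is at most $0.06^{|X|/2}$. So $\mathbb E\chi_X=-\rho$ when $X$ is an edge, and $\mathbb E\chi_X\ge-0.06^3\ge-\rho/40$ otherwise.

Realize this experiment on a finite uniform sample space, and create two targets for each outcome. Strategy $X$ covers the first of them if $\chi_X=1$ and the second otherwise. Take $\omega_1=-\lambda$. Let $z$ and $y$ be the differences in coverage and in belief within each pair. The reward is
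$$\frac12-\frac{\mathbb E[z\sinh(\lambda y/2)]}{2\,\mathbb E\cosh(\lambda y/2)}.$$
A plan $(Y_t)$ therefore has utility $\frac12+\frac\lambda4J+O(\lambda^3)$, with an absolute implied constant, where
$$J=-\frac1T\sum_t\sum_{\tau\le t}\alpha_\tau\,\mathbb E\chi_{Y_t\triangle Y_{t-\tau}}.$$
By (8), the plan $Y_t=X_t$ has $J\ge\rho-0.0002\ge0.975\rho$.

Now let a plan use at most $M$ sets. Join two of them if their symmetric difference is an edge. An odd cycle among these sets would give an odd number of edges, at most $M$, whose symmetric difference is empty. After cancelling repetitions in pairs, these edges would contain a cycle, contrary to the girth bound.

So the sets can be coloured $\pm1$ with joined sets coloured differently. By (7), applied to the colour sequence, the pairs $(t,t-\tau)$ with different colours have total weight at most $\mu T$. Thus $J\le\mu\rho+\rho/40\le0.925\rho$. The loss in utility is at least $\lambda\rho/80-O(\lambda^3)$, which is a positive constant for a small fixed $\lambda$.

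(c) Take a Set Cover instance on elements $1,\dots,n$ with bound $\Gamma\le n$. The targets are the elements and an extra target $0$. Let $C$ consist of the indicator vectors of the sets. Put $b=0$, $\alpha_1=\dots=\alpha_\Gamma=1/\Gamma$ and $T=\lceil\Gamma/\epsilon\rceil$.

Let $(P^d,R^d)$ be $(1-\epsilon,1)$ at target $0$ and $(0,\epsilon)$ elsewhere. Let $P^a=0$ everywhere, $R_0^a=1$, and $R_i^a=2$ for $i\ge1$. Put $\omega=(-2\Gamma s,s,0)$ with $s=\lceil\ln(n/\epsilon)\rceil$.

The exponent of target $0$ is $s$. The exponent of an element is at most $0$ if it was covered in the window, and $2s$ otherwise. If a cover of size at most $\Gamma$ exists, cycling through it gives $q_0\ge1-\epsilon$ from round $\Gamma$ on, so $U^{opt}\ge1-3\epsilon$. If none exists, then $q_0\le\epsilon$ in every round, so $U^{opt}\le2\epsilon$. □

For listed strategy sets and kernels with a fixed number of steps, this settles the role of the three parameters $\Gamma$, $\lambda$ and $|C|$. An additive approximation scheme exists if any one of them is bounded, by ordinary dynamic programming, Theorem 2 and Theorem 4 respectively. If none is bounded, there is no such scheme unless P = NP.

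## 8 Related Work

The model and the cyclic guarantee are due to Fang, Stone and Tambe [5,6]. Their guarantee is multiplicative and holds for all kernels, but it comes without an efficient algorithm for long memory. Yang et al. [17] give approximation algorithms for the one-round problem with a quantal response attacker. Stone et al. [15] study how to lead a teammate with bounded memory.

The closest algorithmic work is by Ahmadi et al. [1]. Their $1/2$-approximation advances through two consecutive windows together while tracking counts. Theorem 4 extends that idea to many windows and to several unrelated lags. They also prove inapproximability against an empirical best responder, and Theorem 5(c) is a simple statement of the same kind for LEAD games. Planning against multiplicative weights and other mean-based learners is hard as well [2,16]. The sensitivity of those learners to average play grows with the horizon, which is consistent with Theorem 2.

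Kleinberg and Immorlica [11] give an approximation scheme for recharging bandits, and Malik et al. [13] study regret when rewards depend on window counts. In those models, an arm's reward depends on its own history. Here the attackers' choice couples the histories of all targets.

Several of our tools are classical. Birgé [4] flattens monotone distributions in $\ell_1$, using a number of intervals logarithmic in the support size. Lemma 2 avoids the logarithm through a Fourier estimate, in the spirit of oscillation inequalities for averages [10]. The sampling in Theorem 2(a) is Maurey's argument, and Theorem 2(b) uses the enumeration and rounding method for multidimensional knapsack [8]. The thresholds in Section 5 are the level sets of isotonic regression.

## 9 Conclusion

For piecewise monotone kernels and bounded sensitivity, this paper showed that (i) nearly optimal plans need a number of strategies independent of the memory length. Under the further conditions of Theorems 2 and 3, such plans can be (ii) computed in polynomial time and (iii) learned within a horizon linear in the memory. It also gave (iv) an approximation scheme against arbitrary responses, for step kernels and a fixed number of strategies, together with lower bounds.

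The constants grow very quickly with $1/\epsilon$ and $\lambda$, so these algorithms are not practical as stated. Two cases remain open. One is an unrestricted kernel listed lag by lag, with bounded sensitivity. The other is the strategy set $C_K$ with $N$, $\Gamma$ and $\lambda$ all unbounded.
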